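\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathcal F}
\newcommand{\IR}{\mathbb R}

\begin{document}

\title{The interim core can be empty when information partitions are infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilson's coarse core and Askoura's \emph{interim} core are nonempty in concave economies with finite information partitions. We show that finiteness cannot be dropped. We construct an exchange economy with seven traders, a common prior, finitely many goods and payoff states, and smooth, strictly concave and increasing utilities, in which no trader hesitates between more than two states. For some fixed $\varepsilon>0$, every allocation is blocked on a common knowledge event of probability at least $\varepsilon$, with a gain of at least $\varepsilon$, by a trade that does not depend on the state. Hence even approximate cores are empty, whether delivery is \emph{ex post} or \emph{interim}, and the same holds in a concave normal form game. For \emph{interim} delivery, four traders with piecewise linear utilities suffice. The example has finite versions in which no allocation determined by a prescribed number of orders of beliefs is approximately in the core. In the other direction, for \emph{ex post} delivery and under a uniform monotonicity condition, we prove non-emptiness with infinite partitions when each trader observes an atomless signal independent of the others' information.
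\end{abstract}

\textbf{Keywords:} coarse core; interim core; weak-core; incomplete information; exchange economies; common knowledge; higher order beliefs.

JEL Classification codes: C62; C71; D51; D82.

\section{Introduction}

We study whether the \emph{interim} core exists when players may have infinitely many types. Each player is described by a $\sigma$-field of events that he can discern. Negotiation takes place after the players are informed. A coalition objects to an allocation when it is common knowledge among its members that they can all do better on their own.

\bigskip
This notion of objection is due to \citet{WIL78}, who proved that the resulting coarse core is nonempty for finitely many states. His proof treats each type of each trader as a separate player and applies the theorem of \citet{SCA67}. \citet{ASK19} ties the measurability of contracts to their delivery date and proves four existence theorems, for exchange economies and normal form games, with \emph{ex post} and with \emph{interim} delivery. His probability space is arbitrary, but the information fields must still be generated by a finite partition.

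Existence on general probability spaces is known for related concepts \citep{YAN91,PAG97}. There, however, a coalition must improve on the whole state space, or is evaluated \emph{ex ante}. As \citet{ASK19} stresses, this removes the objections on proper events that give the concept its \emph{interim} character. The empty cores of \citet{VOH99} and \citet{FMV02} are caused by incentive constraints. To our knowledge, it has remained undecided whether Wilson's theorem itself holds for general information fields.

\bigskip
In this paper, we show that it does not. Theorem \ref{MAIN} gives a smooth concave economy with seven traders in which every allocation is blocked, with gain and probability bounded away from zero. The status quo may use all the information in the economy, while the objection is a fixed reallocation of endowments. So the failure cannot be repaired by changing the delivery date, by requiring objections to be incentive compatible, or by ignoring small gains and rare events. It implies that each of the four theorems of \citet{ASK19} becomes false when the finite partition hypothesis is removed. For \emph{interim} delivery, Theorem \ref{FOUR} needs only four traders and four goods.

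The result also bears on finite models. For every $k$, Theorem \ref{FIN} gives a finite economy, with the same traders and utilities, in which every allocation determined by the payoff state and the first $k$ orders of beliefs is blocked. The gain and the probability are bounded below independently of $k$. Finally, Theorem \ref{POS} shows that, in uniformly monotone economies with \emph{ex post} delivery, finiteness can be replaced by the presence of independent atomless private signals.

\bigskip
The closest earlier results are noncooperative. \citet{SIM03} and \citet{HEL14} found Bayesian games without measurable equilibria; see also \citet{HeL17}. \citet{SiT18} excluded approximate Harsanyi equilibria by a parity rule on a free semigroup, and \citet{BST21} study continuous colouring rules for group actions. We borrow from \citet{SiT18} the idea of a recursive rule that no measurable function can nearly obey. Their game has uncountable information sets. An objection needs the consent of every type involved, and we therefore build a rule that links each type to boundedly many others.

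To pass from this rule to the core, we use a form of fractional stable hypergraph matching \citep{AhF03}. That such matchings can simulate circuits is known from complexity theory \citep{KIN13}. The remaining difficulty is that trades in different states are physically unrelated. We tie them together by cycles of insurance that are barely individually rational.

\bigskip
Section 2 treats \emph{ex post} delivery and contains the main construction. Section 3 treats \emph{interim} delivery. Section 4 returns to finite partitions, and Section 5 closes with the existence result.

\section{\emph{Ex post} contract delivery}

\subsection{Conceptual aspects and main result}

Let $(\Omega,\FF,\mu)$ be a probability space and $N$ a finite set of traders. Trader $i$ has an information field $\FF_i\subset\FF$, an integrable endowment $e_i:\Omega\to\IR^l_+$ and a jointly measurable, bounded utility $\psi_i:\IR^l_+\times\Omega\to\IR_+$. Write $\Psi_i(x_i)(\omega)=\psi_i(x_i(\omega),\omega)$ and $e_S=\sum_{i\in S}e_i$.

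An \emph{allocation for} a coalition $S$ is a family of $\FF$-measurable maps $x_i:\Omega\to\IR^l_+$, $i\in S$, with $\sum_{i\in S}x_i=e_S$ a.e. For $S=N$ we simply say \emph{allocation}. This describes \emph{ex post} delivery. Under \emph{interim} delivery, $e_i$ and $x_i$ must moreover be $\FF_i$-measurable.

\begin{definition}\label{DEF}
A coalition $S$ blocks the allocation $x$ on a non-null event $F\in\bigcap_{i\in S}\FF_i$ if some allocation $y$ for $S$ satisfies
$$E(\Psi_i(y_i)|\FF_i)-E(\Psi_i(x_i)|\FF_i)>0\quad\text{a.e. on }F,\text{ for all }i\in S.$$
If these differences are at least $\varepsilon$ and $\mu(F)\geq\varepsilon$, we say that $S$ $\varepsilon$-blocks $x$ with $y$. The interim core consists of the allocations that no coalition blocks.
\end{definition}

\citet[Theorems 2 and 4]{ASK19} proves that the \emph{interim} core is nonempty, for either delivery date, if the utilities are concave and upper semicontinuous in consumption and
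\begin{itemize}
\item[\textbf{R1)}] $\bigvee_{i\in N}\FF_i$ is generated by a finite partition.
\end{itemize}

In our examples $\Omega$ is a compact metric space and $\FF$ is its Borel field. Each trader has a partition of $\Omega$ into finite \emph{cells}, and $\FF_i$ consists of the Borel sets that are unions of his cells.

\begin{theorem}\label{MAIN}
There are $\varepsilon>0$ and an exchange economy with seven traders and finitely many goods such that:
\begin{itemize}
\item[(a)] every cell of every trader contains at most two states;
\item[(b)] the endowments are constant and strictly positive, and the utilities depend on the state only through a measurable map $\theta$ into a finite set $\Theta$;
\item[(c)] the utilities are bounded, $C^\infty$, strictly increasing and strictly concave in consumption;
\item[(d)] every allocation is $\varepsilon$-blocked by a coalition of at most three traders with a constant allocation.
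\end{itemize}
In particular, the interim core is empty for both delivery dates.
\end{theorem}

We call $\theta(\omega)$ the \emph{payoff state}. The proof occupies the next three subsections. We first find a fixed point equation that has no approximate measurable solution. We then encode it in a family of finite sets of states, called projects. Finally we turn the projects into the common knowledge events of three coalitions.

\subsection{An equation without approximate measurable solutions}

Put $d=48$. Let $V$ consist of the empty word $o$ and of all reduced words in $\sigma_1^{\pm1},\dots,\sigma_d^{\pm1}$ whose rightmost letter is one of $\sigma_1,\dots,\sigma_d$. For each $j$, the map $v\mapsto\sigma_jv$ (followed by reduction) is a bijection of $V$ onto $V\setminus\{o\}$.

Let $L$ be a finite set with a probability of full support. Give $W=L^V$ the product measure $\nu$, and define $T_j:W\to W$ by
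$$(T_jw)(v)=w(\sigma_jv).$$
Then $w\mapsto(w(o),T_jw)$ is a measure preserving homeomorphism of $W$ onto $L\times W$. Moreover, $w(o)$ is independent of $(T_1w,\dots,T_dw)$. The first lemma adapts the classical norm estimate for free groups \citep{KES59}.

\begin{lemma}\label{NORM}
If $f\in L_2(\nu)$ has mean zero, then $\|\sum_jf\circ T_j\|_2\leq2\sqrt d\,\|f\|_2$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis of $L_2(L)$ that contains the constant $1$. The nonconstant finite products of its elements, taken at distinct coordinates, form an orthonormal basis $\mathcal B$ of the functions of mean zero. Each $b\in\mathcal B$ depends on a finite nonempty set of words. Call the greatest length of these words the height of $b$. The isometry $U_jf=f\circ T_j$ maps $\mathcal B$ into itself and multiplies these words by $\sigma_j$.

Call $U_jb$ the $\sigma_j$-neighbour of $b$, and call $U_j^{-1}b$, if it exists, the $\sigma_j^{-1}$-neighbour. Fix a longest word on which $b$ depends. All letters but at most one lengthen this word. So at most one letter gives a neighbour that is not higher than $b$.

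Let $\mathcal B_j$ be the set of $b$ such that $U_jb$ is not higher than $b$. By the last remark, the sets $\mathcal B_j$ are pairwise disjoint, and so are the sets $U_j(\mathcal B\setminus\mathcal B_j)$. If $f_j$ is the projection of $f$ on the closed span of $\mathcal B_j$, then
$$\Big\|\sum_jU_jf_j\Big\|_2\leq\sum_j\|f_j\|_2\leq\sqrt d\,\|f\|_2,\qquad
\Big\|\sum_jU_j(f-f_j)\Big\|_2^2=\sum_j\|f-f_j\|_2^2\leq d\,\|f\|_2^2.$$
The triangle inequality concludes.
\end{proof}

From now on, set
$$K=100d^2,\qquad\delta=\frac1{K+2},\qquad\beta=\frac dK=\frac1{100d}.$$
Let $L$ be the set of all pairs $(k,h)$ with $k\in\{1,\dots,K\}$ and $h:\{0,1\}^d\to\{0,1\}$, endowed with the uniform probability. Put $q=|L|$ and write $w(o)=(k_w,h_w)$. The next proof compares two correlated copies of $w$, as in the study of recursive tree processes \citep{AlB05}.

\begin{lemma}\label{BOOL}
Let $b:W\to\{0,1\}$ be measurable and put $\hat b(w)=h_w(b(T_1w),\dots,b(T_dw))$. Then $\nu\{b\neq\hat b\}\geq1/16$.
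\end{lemma}

\begin{proof}
Suppose that $\nu\{b\neq\hat b\}<1/16$. Since $\hat b$ is a fair coin, $m=\nu\{b=1\}$ lies between $7/16$ and $9/16$.

For $t\in[0,1]$, draw $w$ according to $\nu$, and obtain $w'$ by redrawing each coordinate independently with probability $t$. Let $D=\{b(w)\neq b(w')\}$ and let $p(t)$ be its probability. If $b$ depends on finitely many coordinates, $p$ is a polynomial. In general, approximating $b$ in measure by such functions shows that $p$ is a uniform limit of polynomials, because $w$ and $w'$ both have law $\nu$. As $p(0)=0$ and $p(1)=2m(1-m)>1/4$, we can fix $t>0$ with $p(t)=1/4$.

Let $J=\sum_j1_D(T_jw,T_jw')$. Its mean is $d/4=12$. By Lemma \ref{NORM} for the alphabet $L\times L$, its variance is at most $4d\cdot3/16=36$. Chebyshev's inequality gives $\Pr(J=0)\leq1/4$.

Condition on all coordinates of $w$ and $w'$ other than $o$. If $J>0$, then $h_w$ and $h_{w'}$ are evaluated at different points. Their values differ with probability $1/2$, whether or not the coordinate $o$ is redrawn. Hence
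$$\tfrac38\leq\Pr\big(\hat b(w)\neq\hat b(w')\big)\leq p(t)+2\nu\{b\neq\hat b\}<\tfrac38,$$
a contradiction.
\end{proof}

We need a continuous version of this rule, built from a single operation. For $p,p'\in[0,1]$ let
$$(p\Rightarrow p')=1-(p-p')^+$$
be the \L ukasiewicz implication. A \emph{formula} is an expression built by $\Rightarrow$ from the constant $0$ and variables $z_1,\dots,z_d$. The operations
$$\neg p=(p\Rightarrow0),\quad p\oplus p'=(\neg p\Rightarrow p')=\min\{1,p+p'\},\quad p\odot p'=\neg(\neg p\oplus\neg p')=(p+p'-1)^+$$
restrict to ``not'', ``or'' and ``and'' on $\{0,1\}$. So every $h:\{0,1\}^d\to\{0,1\}$ extends to a formula $\tilde h$. Write $[t]=\min\{1,t^+\}$. For integers $m\geq0$ and $k$, and $z\in[0,1]$,
$$[(m+1)z-k]=([mz-k]\oplus z)\odot[mz-k+1],$$
as one checks by comparing $mz-k$ with $-1$, $0$ and $1$. By induction on $m$, every $[mz-k]$ is a formula. These facts are classical \citep{MCN51,RoR58}.

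Put $\tau_k(z)=[(K+2)z-k]$. For $\lambda=(k,h)\in L$, fix a formula
$$f_\lambda(z_1,\dots,z_d)=\tilde h(\tau_k(z_1),\dots,\tau_k(z_d)).$$
The threshold varies with $k$, so that few thresholds can be close to a given input. A similar device is used by \citet{DGP09}.

\begin{lemma}\label{CONT}
For every measurable $\xi:W\to[0,1]$,
$$\nu\big\{w:|\xi(w)-f_{w(o)}(\xi(T_1w),\dots,\xi(T_dw))|>\delta\big\}\geq\beta.$$
\end{lemma}

\begin{proof}
Suppose that this set $B$ has measure less than $\beta$. For given $z$, at most one $k$ has $\tau_k(z)\notin\{0,1\}$. Since $k_w$ is independent of $(\xi(T_jw))_j$, the formula takes a value in $\{0,1\}$ with probability at least $1-d/K=1-\beta$. Thus $B'=\{\delta<\xi<1-\delta\}$ has measure at most $2\beta$.

Let $b=1_{\{\xi>1/2\}}$. Outside $B'$ we have $\tau_k(\xi)=b$ for all $k\in\{1,\dots,K\}$. So for $w\notin B\cup\bigcup_jT_j^{-1}B'$, the number $\xi(w)$ is within $\delta$ of $\hat b(w)$, which gives $b(w)=\hat b(w)$. The excluded set has measure at most $(2d+1)\beta<1/16$. This contradicts Lemma \ref{BOOL}.
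\end{proof}

\subsection{States of nature and projects}\label{PROJ}

View each $f_\lambda$ as a binary tree. Its inner nodes are called \emph{gates}. Each gate has a first and a second argument, which may be a gate, a variable or $0$. We may assume that the root is a gate, and that the total number $R$ of occurrences of variables in all the $f_\lambda$ is odd. Indeed, replacing a formula $f$ by $((0\Rightarrow z_1)\Rightarrow f)$ keeps its value and adds one occurrence. Let $M=R+1$, and let $G$ be the greatest number of gates in one formula.

To each gate $g$ attach three symbols $g^1,g^2,g^3$. Put
$$\Omega=\{(w,g^a):w\in W,\ g\text{ a gate of }f_{w(o)},\ a=1,2,3\},\qquad\theta(w,g^a)=(w(o),g^a).$$
The prior $\mu$ is the product of $\nu$ and counting measure, divided by its total mass. This mass is at most $3G$.

For each $w$ and each gate $g$ of $f_{w(o)}$, define three finite sets of states, called \emph{projects}.
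\begin{itemize}
\item The project $A(w,g)$, of \emph{colour} 1, consists of its \emph{head} $(w,g^3)$ and of its \emph{readers}. If $g$ is the $a$-th argument of a gate $\hat g$, the only reader is $(w,\hat g^a)$. If $g$ is the root, the readers are all the states $(w',\hat g^a)$ such that the $a$-th argument of $\hat g$ is a variable $z_j$ with $T_jw'=w$. In this second case we speak of a \emph{root project}.
\item The project $B(w,g)=\{(w,g^1),(w,g^2)\}$ has colour 2.
\item The project $C(w,g)=\{(w,g^2),(w,g^3)\}$ has colour 3.
\end{itemize}

Given $w$, $\lambda$ and $j$, exactly one $w'$ has $w'(o)=\lambda$ and $T_jw'=w$. So a root project has one reader for each of the $R$ occurrences of variables. Every project thus has $2$ or $M$ states, an even number. Projects of the same colour are disjoint, and $\theta$ is injective on each project.

The map $w\mapsto w'$ just described divides $\nu$-measure by $q$. Hence the integral of a function $\varphi$ over the union of the root projects is a fixed multiple of
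\begin{equation}\label{DIS}
\int_W\Big(\varphi(\text{head})+\frac1q\sum_{\text{readers }\omega}\varphi(\omega)\Big)\,d\nu(w).
\end{equation}
In other words, conditionally on a root project, the head is $q$ times as likely as each reader. In every other project the two states are equally likely.

For a Borel set $E$, let $E^+$ be the union of the projects that meet $E$. It is Borel. Each state of a project has conditional probability at least $1/(qM)$, so
\begin{equation}\label{SAT}
\mu(E^+)\leq\Gamma\mu(E),\qquad\Gamma=3qM.
\end{equation}
In particular, the states linked to a null set by finite chains of projects form a null set. Replacing an allocation by the endowments on such a set, we may assume that it is feasible at every state.

\bigskip
At each state, we rank the projects that contain it. At $(w,g^1)$ and $(w,g^2)$, a smaller colour comes first. At $(w,g^3)$, colour 3 comes before colour 1. Set
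$$\alpha=\frac\delta{4G},\qquad\rho_r=1-\alpha^{4-r}\quad(r=1,2,3,4),\qquad\kappa=\frac\beta{6G\Gamma^2},$$
and write $\rho(P,\omega)=\rho_r$ when $P$ has rank $r$ at $\omega$.

\begin{definition}
A system of levels assigns to each project $P$ a number $X_P\geq0$, Borel in $w$, such that $\sum_{P\ni\omega}X_P\leq1$ at every state. A project $P$ is deficient if $X_P<1-2\alpha$ and
$$\sum_{Q\ni\omega}\rho(Q,\omega)X_Q<\rho(P,\omega)-\alpha^3\quad\text{for all }\omega\in P.$$
\end{definition}

\begin{lemma}\label{LEV}
Let $X$ be a system of levels and let $\mu(E)<\kappa$. Then, for some colour $c$, the union of the deficient projects of colour $c$ that do not meet $E^+$ has probability at least $\kappa$.
\end{lemma}

\begin{proof}
For $\omega\in P$, let $Y(P,\omega)$ be the sum of $X_P$ and of the levels of the projects ranked before $P$ at $\omega$. We claim that if $P$ is not deficient, then
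\begin{equation}\label{COV}
Y(P,\omega)\geq1-2\alpha\quad\text{for some }\omega\in P.
\end{equation}
This is clear if $X_P\geq1-2\alpha$. Otherwise there is $\omega\in P$, at which $P$ has some rank $r\leq3$, such that, with $Y=Y(P,\omega)$,
$$1-\alpha^{4-r}-\alpha^3\leq\sum_{Q\ni\omega}\rho(Q,\omega)X_Q\leq Y+\rho_{r+1}(1-Y)=1-\alpha^{3-r}(1-Y).$$
This gives $1-Y\leq\alpha+\alpha^r\leq2\alpha$, as claimed.

Let $\xi(w)$ be the level of the root project whose head lies over $w$. Suppose that $w$ is such that none of the projects $A(w,g)$, $B(w,g)$, $C(w,g)$ is deficient, for any gate $g$ of $f_{w(o)}$. Fix $g$ and abbreviate these projects as $A,B,C$. For $a=1,2$, let $p_a$ be the level of the project of colour 1 that contains $(w,g^a)$. If there is none, the $a$-th argument of $g$ is $0$, and we put $p_a=0$. The constraints on the levels at the three states of the gate give the upper bounds below, and (\ref{COV}) gives the lower bounds:
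\begin{align*}
1-\max\{p_1,p_2\}-2\alpha&\leq X_B\leq1-\max\{p_1,p_2\},\\
1-p_2-X_B-2\alpha&\leq X_C\leq1-p_2-X_B,\\
1-X_C-2\alpha&\leq X_A\leq1-X_C.
\end{align*}
Here we used that $C$ ranks first at $(w,g^3)$ and that $A$ ranks first at its readers. It follows that $|X_C-(p_1-p_2)^+|\leq2\alpha$, and then
$$|X_A-(p_1\Rightarrow p_2)|\leq4\alpha.$$
If the $a$-th argument of $g$ is a gate $g'$, then $p_a=X_{A(w,g')}$. If it is $z_j$, then $p_a=\xi(T_jw)$. The operation $\Rightarrow$ is 1-Lipschitz in each argument, so the errors add up along the tree:
$$|\xi(w)-f_{w(o)}(\xi(T_1w),\dots,\xi(T_dw))|\leq4\alpha G=\delta.$$

By Lemma \ref{CONT}, the set of those $w$ over which some state lies in a deficient project has measure at least $\beta$. So the union of the deficient projects has probability at least $\beta/(3G)$. The projects that meet $E^+$ lie in $E^{++}$, and $\mu(E^{++})<\beta/(6G)$ by (\ref{SAT}). The other deficient projects therefore cover probability at least $\beta/(6G)$. One colour accounts for at least a third of this, and $\beta/(18G)\geq\kappa$.
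\end{proof}

\subsection{The exchange economy}\label{ECO}

\begin{proof}[Proof of Theorem \ref{MAIN}]
We first build a piecewise linear economy with thirteen goods. We then make the objections constant and the utilities smooth. Put $\eta=\alpha^3/(9M)$.

\medskip\noindent
\emph{Step 1: information and utilities.} Let $N=\{0,1,\dots,6\}$. Trader 0 observes the state. Traders $2c-1$ and $2c$ are attached to colour $c$, and $S_c=\{0,2c-1,2c\}$.

List the states of each project as $\omega_1,\dots,\omega_m$, with indices modulo $m$. For $B$ and $C$ use the order in which they were written. For $A$ put the head first, followed by the readers in an order of the occurrences of variables that is fixed once and for all. The position of a state then depends only on its payoff state and on the colour.

In a project of colour $c$, the pair $\{\omega_t,\omega_{t+1}\}$ is a cell of trader $2c-1$ for odd $t$, and of trader $2c$ for even $t$. The owner of this cell is called the \emph{user} at $\omega_t$ and the \emph{supplier} at $\omega_{t+1}$. So at each state of the project, one of the two traders is the user and the other is the supplier. Outside the projects of colour $c$, both observe the state. This gives (a). Every Borel union of projects of colour $c$ belongs to $\bigcap_{i\in S_c}\FF_i$.

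Trader 0 owns one unit of good $0$. Trader $j\geq1$ owns one unit of each of two goods $j$ and $j'$. Superscripts denote goods. If $i$ is the user and $j=j(P,\omega)$ the supplier at a state $\omega$ of a project $P$, set
$$\psi_i(x,\omega)=\min\{x^0,x^j\},\qquad\psi_j(x,\omega)=(1-\eta)\min\{x^j,x^{j'}\}.$$
There is one exception: when $P$ is a root project and $\omega$ is its head, these two utilities are divided by $q$. Outside the projects of his colour, a trader $j\geq1$ has utility zero. Finally,
$$\psi_0(x,\omega)=\sum_{P\ni\omega}\rho(P,\omega)\,x^{j(P,\omega)'}.$$
All utilities depend on $\omega$ only through $\theta(\omega)$.

\medskip\noindent
\emph{Step 2: every allocation is blocked.} Let $x$ be an allocation. For $\omega\in P$, with user $i$ and supplier $j$, put
$$r_P(\omega)=\min\{x_i^0(\omega),x_i^j(\omega)\},\qquad s_P(\omega)=1-\min\{x_j^j(\omega),x_j^{j'}(\omega)\}.$$
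There is one unit of each good, and the users of different projects at $\omega$ are different traders. Therefore
\begin{equation}\label{FEAS}
0\leq r_P(\omega)\leq s_P(\omega)\leq1,\qquad x_0^{j'}(\omega)\leq s_P(\omega),\qquad\sum_{P\ni\omega}r_P(\omega)\leq1.
\end{equation}
Hence $X_P=\min_{\omega\in P}r_P(\omega)$ is a system of levels.

On the cell $\{\omega_t,\omega_{t+1}\}$ of $P$, the \emph{interim} utility of the owner, minus that of his endowment, equals
\begin{equation}\label{GAIN}
\pi\,\big(r_P(\omega_t)-(1-\eta)s_P(\omega_{t+1})\big).
\end{equation}
Here $\pi=1/(q+1)$ if $P$ is a root project and the cell contains its head, by (\ref{DIS}) and the division by $q$. Otherwise $\pi=1/2$. Call the cell \emph{bad} if the bracket in (\ref{GAIN}) is less than $-\eta$, and let $E$ be the union of all bad cells. If $\mu(E)\geq\kappa$, the bad cells of one trader have probability at least $\kappa/6$. He blocks on their union by keeping his endowment, and gains at least $\eta/(q+1)$.

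Assume now that $\mu(E)<\kappa$. In a project $Q$ without bad cells,
$$s_Q(\omega_{t+1})\leq r_Q(\omega_t)+2\eta\leq s_Q(\omega_t)+2\eta\quad\text{for all }t.$$
Going once around the cycle from a state that minimizes $r_Q$, we obtain
\begin{equation}\label{FLAT}
X_Q\leq s_Q(\omega)\leq X_Q+2M\eta\quad\text{for all }\omega\in Q.
\end{equation}

Let $c$ be given by Lemma \ref{LEV}, and let $P$ be a deficient project of colour $c$ that does not meet $E^+$. Then (\ref{FLAT}) holds for every project that meets $P$, including $P$. Put
$$\Delta=1-\max_{\omega\in P}s_P(\omega),\qquad\bar s(\omega)=s_P(\omega)+\Delta.$$
By deficiency and (\ref{FLAT}), $\Delta\geq2\alpha-2M\eta\geq\alpha$ and $1-2M\eta\leq\bar s(\omega)\leq1$. Consider the following trade within $S_c$ at each $\omega\in P$, starting from the endowments. Trader 0 gives his unit of good $0$ to the user. The supplier $j$ gives $\bar s(\omega)$ units of good $j$ to the user and $\bar s(\omega)$ units of good $j'$ to trader 0.

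Compared with $x$, the owner of the cell $\{\omega_t,\omega_{t+1}\}$ gains
$$\pi\big(\bar s(\omega_t)-r_P(\omega_t)-(1-\eta)\Delta\big)\geq\pi\eta\Delta\geq\frac{\alpha\eta}{q+1}.$$
At $\omega\in P$, trader 0 obtains at least $\rho(P,\omega)-2M\eta$. By (\ref{FEAS}), (\ref{FLAT}) and deficiency, under $x$ he obtains at most
$$\sum_{Q\ni\omega}\rho(Q,\omega)X_Q+6M\eta<\rho(P,\omega)-3M\eta.$$
So he gains at least $M\eta$. These trades depend measurably on the state, and the projects $P$ cover probability at least $\kappa$.

In both cases $x$ is $\varepsilon_1$-blocked, where $\varepsilon_1=\min\{\kappa/6,\ \alpha\eta/(q+1)\}$.

\medskip\noindent
\emph{Step 3: constant objections.} Replace each good by one copy for every element of $\Theta=\theta(\Omega)$. Each trader has his former endowment in every copy. At $\omega$, he applies his former utility to the copy $\theta(\omega)$ and ignores the other copies. An allocation $x$ of the new economy induces one of the old economy with the same utilities, so Step 2 applies. If a single trader blocks, his objection is already constant.

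Suppose that $S_c$ blocks. Since $\theta$ is injective on $P$, the objection on any one project $P$ is reproduced by a constant allocation for $S_c$. Namely, for each $\omega\in P$, make the trade intended for $\omega$ in the copy $\theta(\omega)$, and make no trade in the remaining copies.

The constant allocations for $S_c$ form a compact set. Choose a finite subset $\mathcal Y_c$, independent of $x$, that approximates each of them within $\varepsilon_1/2$ in utility, for all traders in $S_c$ and all payoff states. For $y\in\mathcal Y_c$, let $F_y$ be the union of the projects of colour $c$ throughout which $y$ gives each member of $S_c$ an \emph{interim} gain of at least $\varepsilon_1/2$. These sets are Borel and common knowledge in $S_c$, and they cover the event found in Step 2. One of them has probability at least $\varepsilon_1/|\mathcal Y_c|$. This proves (d) with some $\varepsilon_2>0$.

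\medskip\noindent
\emph{Step 4: regularity.} Feasible bundles lie in $[0,1]^l$, where $l=13|\Theta|$. On this cube each utility is $\min\{a_1,\dots,a_m\}$, where the $a_k$ are nonnegative nondecreasing affine functions, and we may include the constant $3$ among them. For $t>0$, replace it by
$$-t\log\Big(\frac1m\sum_{k=1}^m\exp(-a_k(x)/t)\Big)+t\sum_{k=1}^l\big(1-\exp(-x^k)\big).$$
This function is nonnegative and satisfies (c) on $\IR^l_+$. As $t\to0$, it converges uniformly on the cube to the former utility.

Replace also $e_i$ by $(1-t)e_i+te_N/7$. The allocations for $N$ do not change, and a constant objection $y$ becomes $((1-t)y_i+te_N/7)_{i\in S}$. For small $t$, properties (a)--(d) hold with $\varepsilon=\varepsilon_2/2$.
\end{proof}

\begin{remark}
A constant objection requires no report from anyone. Theorem \ref{MAIN} therefore empties every core concept that admits constant objections on common knowledge events, whatever measurability or incentive constraints it places on the status quo.
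\end{remark}

\subsection{Normal form games}

In a normal form game, player $i$ has a compact convex action set $A_i$ and a payoff $u_i(a,\omega)$. A strategy is an $\FF$-measurable map into $A_i$, or an $\FF_i$-measurable one under \emph{interim} delivery. Following \citet{ASK19}, a coalition blocks a profile on a non-null common knowledge event if, for some $\varepsilon>0$, it has a strategy that gives each member an \emph{interim} gain greater than $\varepsilon$ on that event, whatever the other players do. Under R1), his Theorems 1 and 3 give an unblocked profile for nonnegative, measurable, bounded payoffs that are concave and upper semicontinuous in $a$.

\begin{corollary}
There is a game with seven players, polytopes as action sets, cells of at most two states, finitely many payoff states and smooth concave payoffs, whose interim core is empty for both delivery dates. The gain and the probability of the blocking event can be bounded below independently of the profile.
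\end{corollary}

\begin{proof}
We use the standard passage from an economy to a game of gifts \citep[cf.][]{SCA71}. In the economy of Theorem \ref{MAIN}, let an action of $i$ be a family $(a_{ij})_{j\in N}$ of bundles with sum $e_i$, and put $u_j(a,\omega)=\psi_j(\sum_ia_{ij},\omega)$. A profile induces an allocation, which some $S$ $\varepsilon$-blocks with a constant $y$. Let each $i\in S$ play the constant action given by $a_{ij}^k=e_i^ky_j^k/e_S^k$ for $j\in S$, and $a_{ij}=0$ for $j\notin S$. Then each $j\in S$ receives at least $y_j$, whatever the outsiders do. By monotonicity he gains at least $\varepsilon$ on the blocking event.
\end{proof}

\section{\emph{Interim} contract delivery}

Under \emph{interim} delivery, the consumption of a trader is constant on his cells. One trader can then replace each of the three pairs above, and the economy becomes much simpler.

\begin{theorem}\label{FOUR}
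There are $\varepsilon>0$ and an economy with interim delivery, four traders and four goods, with the following properties. Trader $i\in\{0,1,2,3\}$ owns one unit of good $i$. The cells have bounded size. The utilities are bounded, nondecreasing, concave and piecewise linear, and only that of trader 0, who observes the state, depends on the state. Every allocation is $\varepsilon$-blocked by one trader keeping his endowment or by two traders exchanging their endowments.
\end{theorem}

\begin{proof}
Keep $(\Omega,\mu)$, the projects and $\eta$. The cells of trader $c\in\{1,2,3\}$ are the projects of colour $c$ and the remaining singletons. Writing $c(P)$ for the colour of $P$, set
$$\psi_c(x)=\min\{x^0+(1-\eta)x^c,\ 1-\eta+\eta x^0,\ 1\},\qquad
\psi_0(x,\omega)=\min\Big\{3,\sum_{P\ni\omega}\rho(P,\omega)x^{c(P)}\Big\}.$$

Let $x$ be an allocation. On a project $P$ of colour $c$, the bundle $x_c$ is constant. Put $X_P=x_c^0$ and $s_P=1-x_c^c$. By feasibility, $X$ is a system of levels and $x_0^c\leq s_P$ on $P$.

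Let $E$ be the union of the projects $P$ on which trader $c(P)$ has utility less than $1-2\eta$. His endowment is worth $1-\eta$. So if $\mu(E)\geq\kappa$, one trader blocks with gain $\eta$ on an event of probability at least $\kappa/3$.

Suppose that $\mu(E)<\kappa$. If $Q$ does not meet $E$, then $X_Q+(1-\eta)(1-s_Q)\geq1-2\eta$, whence $s_Q\leq X_Q+2\eta$. Let $P$ be one of the deficient projects of colour $c$ given by Lemma \ref{LEV}. At $\omega\in P$, trader 0 has utility at most $\rho(P,\omega)-\alpha^3+6\eta\leq\rho(P,\omega)-\eta$. Trader $c$ has utility at most $1-\eta(1-X_P)\leq1-2\alpha\eta$. By exchanging their endowments they obtain $\rho(P,\omega)$ and $1$, respectively. Hence $\varepsilon=\min\{\kappa/3,\alpha\eta\}$ works.
\end{proof}

\section{Comparison with the finite partition model}

When $\Omega$ is finite, R1) holds and the \emph{interim} core is nonempty. Theorem \ref{MAIN} nevertheless restricts what a core allocation can look like.

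Let $\theta_0=\theta$ be the payoff state. Let $\theta_{k+1}(\omega)$ consist of $\theta_k(\omega)$ and of the conditional laws of $\theta_k$ given $\FF_i$ at $\omega$, for $i\in N$. Thus $\theta_k$ records the payoff state and the first $k$ orders of beliefs of all traders. An allocation has \emph{order} $k$ if it is a function of $\theta_k$.

\begin{theorem}\label{FIN}
Keep the traders, endowments, payoff states, utilities and $\varepsilon$ constructed for Theorem \ref{MAIN}. For every $k$ there is a finite state space, with a common prior and cells of at most two states, on which every allocation of order $k$ is $(\varepsilon/2)$-blocked with a constant allocation.
\end{theorem}

\begin{proof}
Let $r=2k+2$ and $H=4r$. Choose finite sets $V_0,\dots,V_H\subset V$, each containing all words of length at most $r+1$, with $|V_t|=|V_0|+t$. For $t\geq1$ and each $j$, choose a bijection $\phi_{j,t}:V_{t-1}\to V_t\setminus\{o\}$ that equals $v\mapsto\sigma_jv$ on the words of length at most $r$. Let $W_t=L^{V_t}$, and define $T_j:W_t\to W_{t-1}$ by $T_jw=w\circ\phi_{j,t}$. Give each $W_t$ the mass $1/(H+1)$, spread uniformly.

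Repeat the construction of states, projects and cells over the disjoint union of the $W_t$, and call the resulting space $\Omega'$. The heads of root projects over $W_H$ have no readers, and the states over $W_0$ that read a variable have no head. At these states, let traders 1 and 2 observe the state. A point of $W_{t-1}$ is $q$ times as likely as a point of $W_t$, so all other projects carry the same conditional probabilities as in $\Omega$.

For $0\leq m\leq r$, call $w\in W_t$ and $\tilde w\in W$ \emph{$m$-close} if $m\leq t\leq H-m$ and they agree on the words of length at most $m$. Use the same term for the states $(w,g^a)$ and $(\tilde w,g^a)$. If $m\geq1$, their images under $T_j$ are $(m-1)$-close, and so are their preimages under $T_j$ with any given label at $o$. Any two states of a project are connected by at most two such moves. Hence, for $m\geq2$, the projects and cells through two $m$-close states correspond bijectively, with equal conditional probabilities, and corresponding states are $(m-2)$-close. By induction on $n\leq k$, the map $\theta_n$ takes the same value at $2n$-close states.

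Let $x=\chi(\theta_k)$ be an allocation on $\Omega'$. Every state of $\Omega$ is $r$-close to a state of $\Omega'$, so $\tilde x=\chi(\theta_k)$ defines an allocation on $\Omega$. By the proof of Theorem \ref{MAIN}, $\tilde x$ is $\varepsilon$-blocked with a constant $y$, either by one trader on a union of his cells, or by some $S_c$ on a union of projects of colour $c$. Let $F\subset\Omega$ be the union of all such cells, or all such projects, throughout which $y$ gives each member a gain of at least $\varepsilon$. Then $\mu(F)\geq\varepsilon$. Define $F'\subset\Omega'$ in the same way from $x$ and $y$.

Of two $r$-close states, one lies in $F$ exactly when the other lies in $F'$. The restriction of $w$ to the words of length at most $r$ has the same law in each $W_t$ as in $W$. So, conditionally on each of the levels $t=r,\dots,3r$, the event $F'$ has probability $\mu(F)$. These are $2r+1$ of $4r+1$ equally likely levels. Hence $F'$ has probability at least $\varepsilon/2$.
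\end{proof}

\section{Comment on independent private signals}

In the economies above there are infinitely many types, but each trader is left with only finite uncertainty. We close by showing that existence returns at the other extreme. Consider \emph{ex post} delivery with $n\geq2$ traders, and assume:
\begin{itemize}
\item[\textbf{D1)}] for each $i$ there is an $\FF_i$-measurable variable $\zeta_i$, uniform on $[0,1]$ and independent of $\bigvee_{j\neq i}\FF_j$;
\item[\textbf{D2)}] the endowments never vanish; each $\psi_i$ takes values in $[0,1]$ and is continuous, concave and strictly increasing in consumption; and there is $\gamma>0$ such that $\Psi_i(e_N)\geq\Psi_i(e_S)+\gamma$ whenever $i\in S\neq N$.
\end{itemize}
The fields are otherwise arbitrary, and utilities may depend on the $\zeta_i$.

\begin{theorem}\label{POS}
Under D1) and D2), the interim core with ex post delivery is nonempty.
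\end{theorem}

\begin{proof}
Put $v_i(x)=E(\Psi_i(x_i)-\Psi_i(e_i)|\FF_i)$, and let $\mathcal I$ be the set of allocations with $v_i(x)\geq0$ for all $i$. For each $i$, the essential union $D_i$ of the events $\{v_i(x)>0\}$, $x\in\mathcal I$, is attained on a countable family. Take a convex combination, with positive weights, of all these allocations and of $e$, giving $e$ the weight $1/2$. By concavity we obtain $x^0\in\mathcal I$ such that $x^0\geq e/2$ and $v_i^0=v_i(x^0)$ is positive exactly on $D_i$.

Starting from $x^0$, let $i$ give the fraction $v_i^0/2$ of his bundle to $j\neq i$. As $\psi_i$ is concave with values in $[0,1]$, he loses at most $v_i^0/2$. So the new allocation lies in $\mathcal I$. Trader $j$ gains strictly at each state of $D_i$, so his \emph{interim} gain is positive a.e. on $D_i$. Hence $D_i\subset D_j$ up to a null set, and all the $D_i$ equal one event $D$.

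Put $t_i=\min_{j\neq i}\min\{\zeta_j,v_j^0/n\}$, and say that $i$ \emph{wins} if $\zeta_i<t_i$. There is at most one winner. Let $x^1$ give $e_N$ to the winner if there is one, and equal $x^0$ otherwise. Given $\FF_j$, the probability that a trader other than $j$ wins is at most $v_j^0$, by D1). Trader $j$ loses only in that case, and loses at most $1$. Thus $x^1\in\mathcal I$.

The allocations with $v_i(x)\geq v_i(x^1)$ for all $i$ form a closed convex subset of $L_1$, dominated by $e_N$. This set is weakly compact. The function $\sum_iE(\Psi_i(x_i))$ is concave and norm continuous, hence weakly upper semicontinuous. Let $x$ maximize it on this set.

Suppose that $S$ blocks $x$ on $F$ with $y$. Then $|S|\geq2$, because $x\in\mathcal I$. Also $S\neq N$, since otherwise replacing $x$ by $y$ on $F$ would contradict maximality. Let the members of $S$ consume $y$ on $F$, and let everyone keep his endowment in all other cases. This allocation lies in $\mathcal I$ and gives the members of $S$ a positive gain on $F$. So $F\subset D$ up to a null set.

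Fix $i\in S$. Then $t_i>0$ a.e. on $F$. As $F$ also belongs to the field of another member, $\zeta_i$ is independent of $(1_F,t_i)$. For $u\in(0,1)$, the event $F_u=F\cap\{\zeta_i<u\}\in\FF_i$ is therefore non-null. Given $F_u$, trader $i$ fails to win with probability at most $\mu(t_i<u\,|\,F)$, and this is less than $\gamma$ for small $u$. For such $u$,
$$E(\Psi_i(x_i)|F_u)\geq E(\Psi_i(x_i^1)|F_u)>E(\Psi_i(e_N)|F_u)-\gamma\geq E(\Psi_i(e_S)|F_u)\geq E(\Psi_i(y_i)|F_u).$$
This contradicts blocking.
\end{proof}

The proof exploits unanimity: a few very well treated types can veto any objection, and they cost the others little. This is the reason why our counterexample uses common knowledge events made of finite projects. After rescaling its utilities, the economy of Theorem \ref{MAIN} satisfies D2). Its \emph{interim} core thus becomes nonempty when each trader is given an independent uniform signal, although this changes neither the payoff state nor any order of beliefs about it.

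With two traders D1) is not needed, since any maximizer of $\sum_iE(\Psi_i(x_i))$ over $\mathcal I$ is unblocked. We have not determined the least number of traders for which the \emph{interim} core can be empty. The cases left open are three to six traders for \emph{ex post} delivery, and three traders for \emph{interim} delivery.

\end{document}
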